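# How Much Control Can the Upper Level of a Linear Hierarchy Give Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bialas and Karwan observed that the upper level of a linear resource control problem with $n$ variables and $m$ independent equations has complete control once it fixes all $d=n-m$ degrees of freedom. This paper determines, up to constant factors, how many of them it can give up in the worst case and still enforce its ideal plan. The feasible region is bounded, the upper level may fix linear aggregates of the variables, and its objective is drawn in a uniformly random direction after the aggregates have been chosen.

Put $D=d/\ln(en/d)$. For every such region, a constant multiple of $D$ degrees of freedom can be left to the lower level with failure probability exponentially small in $D$, whatever the lower level's objective. An explicit nondegenerate region shows that this order is best possible. There, every choice of aggregates which leaves more than a constant multiple of $D+1$ degrees of freedom succeeds with exponentially small probability.

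## 1 Introduction

An agency which supervises a river basin seldom prescribes every release and withdrawal. It sets totals, such as the flow at a border or a weighted pollutant load, and local authorities arrange the details to suit themselves. The list of regulated totals is usually settled long before the agency knows its priorities for a given year. A short list leaves more discretion to the local authorities, who may use it to defeat the agency's plan.

Bialas and Karwan [4] modeled hierarchies of this kind by the two-level linear resource control problem. Their complete control theorem [4, Section 5.5] says that the upper level dictates the outcome if it holds the nonbasic variables of some basis. It then fixes all $d$ degrees of freedom. They also singled out the easy problems, in which the upper level obtains its ideal plan although the lower level retains some variables. The first two steps of their algorithm test for this [4, Section 6].

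This paper asks how far the count $d$ can be reduced while most problems remain easy. The upper level may fix linear aggregates, and its objective points in a uniformly random direction. No assumption is made about the constraints other than feasibility and boundedness. With $D=d/\ln(en/d)$, the answer has two parts:

1. **A guarantee.** In every system, order $D$ degrees of freedom can be given up, with failure probability exponentially small in $D$. Random aggregates achieve this (Theorem 5.1).
2. **A matching example.** There are systems in which no choice of aggregates, however well adapted to the constraints, gives up more than order $D+1$ and still succeeds for half of the objectives (Theorem 5.2).

Thus a system with polynomially many variables always permits the delegation of order $d/\ln d$ degrees of freedom. A shorter argument shows what changes without the assumption on the objective. A randomized choice of aggregates can still give up order $d^2/n$, but once $n>2d^2+d$ it may be impossible to give up anything (Theorem 5.3).

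## 2 Previous work

Two-level linear programming is NP-hard (Jeroslow [14]), and it remains so with one upper-level variable (Sugishita and Carvalho [17]). Conditions under which the upper level attains its ideal plan are therefore of interest. Deng and Papadimitriou [7] characterize efficient hierarchies and study the placement of agents whose objectives are known. Here the objectives are unknown when control is assigned.

Geometrically, the question is whether a vertex of a polytope is *strictly preserved* by a projection, in the sense of Ziegler [18]. Sanyal [16] gave topological obstructions to preserving all vertices of a product of simplices. Donoho and Tanner [9] counted the faces of cubes and orthants which survive a random projection.

The closest general result is that of Amelunxen, Lotz, McCoy and Tropp [1]. They show that the survival of a given vertex under a random projection is governed by the statistical dimension of its normal cone. Their theory takes that dimension as an input, and it concerns random projections. The present paper determines how small the dimension can be at a typical vertex of an arbitrary polytope, and its negative result holds for every projection. The ratio $d/\ln(en/d)$ is familiar from volume estimates for polytopes (see, for example, Carl and Pajor [5]). To the author's knowledge, neither Theorem 5.1 nor Theorem 5.2 has appeared before.

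Several tools are borrowed. The guarantee uses Gordon's inequality [12] and the divergence formula of Meyer and Woodroofe [15]. The example uses the simplices of Freudenthal [11] and the packing bound of Haussler [13]. Lemma A.4 extends to several independent rotations an invariance property which Amelunxen, Lotz and Walvin [2] credit to McCoy and Tropp. The rescaling in Theorem 5.3 is that of Barthe [3] and Forster [10].

## 3 General definition

Let
$$S=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\}$$
be nonempty and bounded, where $A$ has rank $m$ and $d=n-m\ge1$. Put
$$E=\ker A,\qquad D=\frac{d}{\ln(en/d)}.$$

Level two fixes the values of $k$ aggregates $Mx$. Level one then maximizes $c^1x$ over the points of $S$ having those values. As in [4], the set of all its optimal reactions is denoted by $S^2$, and level two maximizes $c^2x$ over $S^2$. Adjoining the aggregates as variables, shifted to be nonnegative, gives a resource control problem in the form of [4] with the same $d$. Control of original variables is the case in which the rows of $M$ are coordinate vectors.

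Only the subspace $L=E\cap\ker M$ matters. Its dimension $\ell$ is the number of degrees of freedom given up, and every subspace of $E$ of dimension $\ell$ arises from $k=d-\ell$ aggregates. Say that $L$ **secures** a vertex $v$ of $S$ if
$$S\cap(v+L)=\{v\}.$$
This holds exactly when $v\in S^2$ for every $c^1$. Level two can then enforce $v$ against any number of lower levels with arbitrary objectives.

Except in Theorem 5.3, $c^2$ is a standard Gaussian vector in $\mathbb R^n$, independent of $L$. Its maximizer over $S$ is almost surely a unique vertex $\hat x$, called the **ideal plan**. Let $\ell^*(S)$ be the largest dimension of a subspace which secures $\hat x$ with probability at least $1/2$. Let $\ell^*(n,d)$ be the minimum of $\ell^*(S)$ over all systems with the given $n$ and $d$.

Write $P_L$ for orthogonal projection onto $L$, and put $a_i=-P_Ee_i$. The normal cone at $v$ is
$$N(v)=\operatorname{cone}\{a_i: v_i=0\},$$
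which has nonempty interior in $E$. The vector $g=P_Ec^2$ is standard Gaussian in $E$ and lies in $N(\hat x)$. The following is a form of the projection lemma of [16, 18].

**Lemma 3.1** *The following are equivalent: (i) $L$ secures $v$; (ii) $P_LN(v)=L$; (iii) the orthogonal complement of $L$ in $E$ meets the interior of $N(v)$.*

**Proof:** The feasible directions at $v$ form the polar cone $N(v)^\circ$. The polar of $P_LN(v)$ within $L$ is $L\cap N(v)^\circ$, so (i) and (ii) are equivalent. The map $P_L$ carries the interior of $N(v)$ onto the interior of $P_LN(v)$ in $L$. That interior contains the origin exactly when (ii) holds. ■

## 4 Two examples

Both examples rest on classical facts.

### 4.1 Independent capacities

Let $S$ be the cube $0\le z\le1$ in $\mathbb R^d$, written with slacks, so that $n=2d$. Every direction is feasible at some vertex, so no nonzero $L$ secures all vertices. A subspace which contains a coordinate axis secures none. Hence a general improvement of the complete control theorem must admit both aggregates and some probability of failure.

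The normal cones are the $2^d$ orthants. A subspace of dimension $k$ meets at most $2\sum_{i<k}\binom{d-1}{i}$ open orthants, with equality in general position (see Cover [6]). By Lemma 3.1, $\ell^*(S)=d/2+O(1)$.

### 4.2 Few resource constraints

Since $S$ is bounded, the row space of $A$ contains a positive vector $w$. Let level two fix the $2m$ moments $\sum_i w_i\,i^sx_i$ for $s=1,\dots,2m$. This fixes $\sum_iw_if(i)x_i$ for every polynomial $f$ of degree at most $2m$.

For a vertex $v$, take $f(t)=\prod_{j:v_j>0}(t-j)^2$. Any feasible point with the moments of $v$ must vanish off the support of $v$, and so equals $v$. Thus $2m$ aggregates secure every vertex (compare Donoho and Tanner [8]). This gives nothing once $n\ge 3d/2$.

## 5 Limits of complete control

The proofs of the theorems in this section are in Appendix A.

### 5.1 A guarantee for every system

**Theorem 5.1** *There is an absolute constant $\alpha>0$ with the following property. Let $S$ be any system as in Section 3, and let $L$ be a uniformly random subspace of $E$ of dimension $\ell\le\alpha D$. Then $L$ secures $\hat x$ with probability at least $1-2e^{-\alpha D}$.*

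A Gaussian matrix $M$ with $d-\ell$ rows produces such an $L$. The aggregates can therefore be chosen from $n$ and $d$ alone.

The proof shows that a cone of small statistical dimension approximates each of its members with few generators. A random objective has no good approximation by a small multiple of $D$ constraint normals, so its normal cone must be large.

### 5.2 A system in which no assignment does better

**Theorem 5.2** *There is an absolute constant $\beta$ with the following property. For all $n>d\ge1$ there is a bounded system $S$, with every basic feasible solution nondegenerate, in which each subspace $L\subseteq E$ of dimension $\ell\ge\beta(D+1)$ secures $\hat x$ with probability at most $e^{-\ell/20}$.*

The system is a slightly perturbed product of about $D$ polytopes, each of dimension about $\ln(n/d)$. In each factor, a normal cone lies within the cone spanned by a long vector plus the partial sums of a random walk with short steps.

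The long vector is needed. Signed permutohedra of dimension $q$ have $3^q-1$ facets, and their normal cones are spanned by walks from the origin. These cones have statistical dimension of order $\ln q$ [1], so using them as factors would lose a factor $\ln\ln(n/d)$.

The two theorems determine the worst case.

**Corollary 5.1** *For all $n>d\ge1$,*
$$\lfloor \alpha D/2\rfloor\le \ell^*(n,d)<\beta(D+1).$$
*In particular, $\ell^*(n,d)=\Theta\big(d/\ln(en/d)\big)$ throughout the range $D\ge2/\alpha$.*

Indeed, if the left side is positive then $2e^{-\alpha D}<1/2$, and averaging in Theorem 5.1 supplies a fixed $L$. The right side follows from Theorem 5.2.

The proofs give $\alpha=1/12800$ and $\beta=30000$. These values establish orders of growth and are not useful numerical estimates. In particular, Theorem 5.2 has content only when $n/d$ exceeds a very large constant. Below that constant, $D$ is of order $d$ and the trivial bound $\ell\le d$ already matches Theorem 5.1.

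### 5.3 Objectives without a known distribution

**Theorem 5.3**

*(i) For every $S$ as in Section 3 and every $\ell\le d^2/(32n)$, there is a random subspace of dimension $\ell$ which secures each fixed vertex with probability at least $1-e^{-d^2/(64n)}$.*

*(ii) If $d\ge2$ and $n>2d^2+d$, there is a bounded system with $2d$ distinguished vertices of which no nonzero subspace secures more than $d-1$.*

By (ii), Theorem 5.1 cannot be extended to arbitrary distributions of $c^2$.

## 6 Algorithmic consequences

Step 1 of the algorithm in [4] computes $\hat x$. Step 2 fixes the level-two variables at their values in $\hat x$, solves the level-one problem, and stops with a global optimum if $\hat x$ is returned. The linear program of Step 1 is now usually called the high point relaxation.

**Corollary 6.1**

*(i) In the setting of Theorem 5.1, with probability at least $1-2e^{-\alpha D}$ the algorithm stops in Step 2 for every $c^1$.*

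*(ii) In the system of Theorem 5.2, fix any $L$ with $\ell\ge\beta(D+1)+1$. For each $c^1$ outside a finite union of hyperplanes, $\Pr(\hat x\in S^2)\le e^{-(\ell-1)/20}$.*

**Proof:** (i) If $L$ secures $\hat x$, then $\hat x$ is the only feasible point in Step 2.

(ii) Every edge of a set $S\cap(x+L)$ is parallel to one of the finitely many lines of the form $L\cap\{h:h_i=0,\ i\in I\}$. If $c^1$ is orthogonal to none of them, all optimal reactions are unique. Choose $L'\subseteq L$ of dimension $\ell-1$ on which $c^1$ vanishes. If $\hat x\in S^2$, uniqueness implies that $L'$ secures $\hat x$. Now apply Theorem 5.2 to $L'$. ■

## 7 Conclusions

When the upper level may fix aggregates and its objective has a uniformly random direction, the count $d$ in the complete control theorem can be lowered by order $d/\ln(en/d)$, provided that this quantity exceeds a constant. No larger order is possible for all bounded systems. The same order limits the range in which two linear programs can be relied upon to solve the resource control problem.

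Two questions remain open. One is the best constant in Corollary 5.1. The other is whether the order $d^2/n$ in Theorem 5.3 is best possible when $n$ lies well between $d$ and $d^2$.

## A Proofs of major results

Throughout, $\gamma$ is a standard Gaussian vector and $|\cdot|$ is the Euclidean norm. For a polyhedral cone $C$, let $\Pi_C$ be the nearest point map. The **statistical dimension** of $C$ is $\delta(C)=\mathbb E|\Pi_C\gamma|^2$. It is additive over products. Recall that
$$x-\Pi_Cx\in C^\circ,\qquad |\Pi_Cx|=\max\{\langle x,z\rangle:z\in C,\ |z|\le1\}.$$
A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

### A.1 The guarantee

The first lemma is a standard consequence of Gordon's inequality.

**Lemma A.1** *Suppose $\delta(C)\ge8\ell\ge8$, and let $L$ be a uniformly random subspace of dimension $\ell$. Then $L\cap C^\circ=\{0\}$ with probability at least $1-e^{-\delta(C)/16}$.*

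**Proof:** Let $Y$ be the set of unit vectors in $C$, and put $w=\mathbb E\max_{z\in Y}\langle\gamma,z\rangle\ge0$. The variance bound gives $w^2\ge\delta(C)-1\ge\delta(C)/2\ge4\ell$. For a standard Gaussian matrix $\Gamma$ with $\ell$ rows, Gordon's inequality [12] states that
$$\mathbb E\min_{|y|=1}\max_{z\in Y}\langle y,\Gamma z\rangle\ge w-\sqrt\ell.$$
The right side is at least $w/2$, and the minimax is 1-Lipschitz in $\Gamma$. It is therefore positive with probability at least $1-e^{-w^2/8}$. In that event the row space of $\Gamma$, which is uniformly distributed, meets $C^\circ$ only at the origin. ■

**Lemma A.2** *Let $C$ be generated by a finite set of vectors. Every unit vector $u\in C$ is within distance $1/2$ of a nonnegative combination of at most $20\,\delta(C)$ of them.*

**Proof:** Put $\delta=\delta(C)$, $t=9\sqrt\delta$ and $y=\Pi_C(tu+\gamma)$. Let $F$ be the face of $C$ having $y$ in its relative interior. Almost everywhere, the derivative of $y$ with respect to $\gamma$ is the orthogonal projection onto the span of $F$. Gaussian integration by parts gives, as in [15],
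$$\mathbb E\dim F=\mathbb E\langle\gamma,y\rangle.$$
Since $y\in C$, we have $\langle\gamma,y\rangle\le|\Pi_C\gamma|\,|y|$. Also $|y|\le t+|\Pi_C\gamma|$. Hence
$$\mathbb E\langle\gamma,y\rangle\le t\sqrt\delta+\delta=10\delta.$$

Because $tu\in C$, the nearest point property gives $\langle tu+\gamma-y,\,tu-y\rangle\le0$. Thus $|y-tu|^2\le\langle\gamma,y-tu\rangle$, and $\mathbb E|y-tu|^2\le10\delta$.

Some outcome therefore satisfies $\dim F+|y-tu|^2\le20\delta$. For this outcome, $|y/t-u|^2\le20/81<1/4$. By Carathéodory's theorem in $F$, the vector $y/t$ is a nonnegative combination of at most $\dim F$ generators. ■

**Proof of Theorem 5.1:** Take $\alpha=1/12800$. The case $\ell=0$ is trivial, so assume $\ell\ge1$ and hence $D\ge12800$. Put $\Lambda=\ln(en/d)\ge1$ and $s=\lfloor D/40\rfloor$.

Let $V\subseteq E$ be a fixed subspace of dimension $f\le d/4$. If $g$ is within $|g|/2$ of $V$, then $|P_Vg|^2\ge3|g-P_Vg|^2$. By Markov's inequality, this has probability at most
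$$\mathbb E\exp\Big(\tfrac14|P_Vg|^2-\tfrac34|g-P_Vg|^2\Big)=2^{f/2}(5/2)^{-(d-f)/2}\le e^{-d/4}.$$
Moreover,
$$\ln\binom ns\le s\ln\frac{en}{s}\le\frac{d}{40\Lambda}\big(\Lambda+\ln(40\Lambda)\big)\le\frac d8.$$
So, with probability at least $1-e^{-d/8}$, the vector $g/|g|$ is farther than $1/2$ from the span of every $s$ of the $a_i$.

In that event, Lemma A.2 applied to $N(\hat x)$ gives $20\,\delta(N(\hat x))\ge s+1$. Hence $\delta(N(\hat x))>D/800\ge8\ell$. Given such a $g$, Lemma A.1 shows that $L$ fails to secure $\hat x$ with probability at most $e^{-\alpha D}$. Finally, $e^{-d/8}\le e^{-\alpha D}$. ■

### A.2 The factors of the example

Fix $\eta=1/2000$. Given $u\in\mathbb R^q$ without zero coordinates and an ordering $\pi$ of the coordinates, define
$$R(u)=\operatorname{conv}\Big\{\pm\sum_{i\le t}\operatorname{sgn}(u_{\pi(i)})\,e_{\pi(i)}:\ 1\le t\le q\Big\}.$$

**Lemma A.3** *For each $q\ge1$ there is a polytope $K\subset\mathbb R^q$ with the following properties.*

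*(i) It contains the origin in its interior, is invariant under signed permutations, and has at most $e^{14q}$ vertices.*

*(ii) Almost every $u$ on the sphere $|u|=\sqrt q$ lies in the cone over a unique facet of $K$. This cone is contained in $\operatorname{cone}(u+\eta R(u))$, for an ordering $\pi$ which depends only on $|u_1|,\dots,|u_q|$.*

**Proof:** Let $\varphi$ be the piecewise linear function which interpolates $t^2$ at the integers. It is even and convex, and $t^2\le\varphi(t)\le t^2+1/4$. Define
$$\Phi(z)=\sum_i\varphi(z_i)+\frac1q\sum_{i<j}\big[\varphi(z_i-z_j)+\varphi(z_i+z_j)\big],\qquad K=\{z:\Phi(z)\le13q/\eta^2\}.$$
Then $|z|^2\le\Phi(z)\le3|z|^2+q/2$. Thus $K$ is a polytope with the stated symmetry and with the origin in its interior. Every boundary point $y$ satisfies
$$2\sqrt q/\eta\le|y|\le4\sqrt q/\eta.\tag{1}$$

(i) Let $v$ be a vertex of $K$. Divide the indices with $v_i\notin\frac12\mathbb Z$ into classes according to the relation $v_i\equiv\pm v_j\pmod1$. On a class, write $v_i\equiv\sigma_it\pmod 1$ with $\sigma_i=\pm1$ and $0<t<1$, and put $\sigma_i=0$ off the class.

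Since $2t\notin\mathbb Z$, each of the forms $z_i$ and $z_i\pm z_j$ which is an integer at $v$ is constant in the direction $\sigma$. If there were two classes, $\Phi$ would be affine near $v$ on a plane through $v$. It would then be constant on a segment centered at $v$, which is impossible at a vertex.

Hence $v=w+t\sigma$ with $w\in(\frac12\mathbb Z)^q$, $\sigma\in\{0,\pm1\}^q$ and $0\le t<1$. By (1), $|w|\le5\sqrt q/\eta$. The cubes of side $1/2$ centered at such points $w$ have disjoint interiors and lie in a ball of radius $6\sqrt q/\eta$. That ball has volume at most $(6\sqrt{2\pi e}/\eta)^q$, so there are at most $(50/\eta)^q$ choices of $w$. A line contains at most two vertices. The number of vertices is therefore at most $2\cdot3^q(50/\eta)^q\le e^{14q}$.

(ii) By symmetry it suffices to treat $u>0$ and to use the same ordering for all sign changes of $u$. For almost every $u$, the ray through $u$ meets the boundary of $K$ at a point $y$ in the relative interior of a facet $G$.

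The function $\Phi$ is constant on $G$, so each of its convex summands is affine on $G$. Each form $z_i$ or $z_i\pm z_j$ therefore stays between two consecutive integers on $G$. Consequently there is an integer vector $z^0$ such that $f(z)=z-z^0$ lies in $[0,1]^q$ for all $z\in G$, and no difference $f_i-f_j$ changes sign on $G$.

Let $\pi$ arrange the coordinates of $f(y)$ in nonincreasing order. Since $y$ is a relative interior point, the same order holds throughout $G$. So $f(z)$ is a convex combination of $0$ and the vectors $\sum_{i\le t}e_{\pi(i)}$, and $z-y\in2R(u)$ for all $z\in G$. By (1), $|u|/|y|\le\eta/2$. Hence $(|u|/|y|)\,z\in u+\eta R(u)$. ■

### A.3 Two estimates for an arbitrary subspace

Write $\mathbb R^d=\mathbb R^{q_1}\times\dots\times\mathbb R^{q_p}$. From here on, a subscript $j$ denotes a block. Fix a subspace $L$ of dimension $\ell\ge1$. For $\lambda\in(0,\infty)^p$, put
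$$\lambda L=\{(\lambda_1h_1,\dots,\lambda_ph_p):h\in L\}.$$
Let $u=(u_1,\dots,u_p)$ have independent blocks, with $u_j$ uniform on the sphere of radius $\sqrt{q_j}$.

A product of cones is invariant under all the scalings $\lambda$. The estimates in Lemmas A.5 and A.6 must therefore hold for all $\lambda$ simultaneously. The first of them depends on the following lemma.

**Lemma A.4** *Let $C=C_1\times\dots\times C_p$ be a product of polyhedral cones with $\delta(C)\le\ell/8$, where $\ell\ge16$. Let $Q$ be block diagonal, with independent uniformly distributed orthogonal blocks. Then*
$$\Pr(P_LQC=L)\le2e^{-\ell/16}.$$

**Proof:** Let $\gamma$ be independent of $Q$. We first show that, for every invertible matrix $T$,
$$|\Pi_{TQC}\gamma|\ \text{ has the same distribution as }\ |\Pi_C\gamma|.\tag{2}$$

Fix a face $F=\prod F_j$ of $C$. Put $F_j'=C_j^\circ\cap F_j^\perp$ and $F'=\prod F'_j$. Let $y$ be the orthogonal projection of $\gamma$ onto the span of $TQF$. The point $\Pi_{TQC}\gamma$ lies in the relative interior of $TQF$ exactly when
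$$Q^{-1}T^{-1}y\in\operatorname{relint}F\quad\text{and}\quad Q^{-1}T^{\mathsf T}(\gamma-y)\in F',\tag{3}$$
and it then equals $y$. Given $Q$, the two vectors in (3) have densities on $\operatorname{span}F$ and $F^\perp$. Their components in each nonzero space $\operatorname{span}F_j$ or $F_j^\perp$ are therefore almost surely nonzero.

Replace $Q$ by $QU$, where $U$ acts by independent uniform orthogonal maps on all the spaces $\operatorname{span}F_j$ and $F_j^\perp$. This changes neither the distribution of $Q$ nor the vector $y$. Given $Q$ and $\gamma$, the probability of (3) is now the product $\omega(F)$ of the normalized solid angles of the cones $F_j$ and $F'_j$ in these spaces. A zero-dimensional space contributes the factor 1. Given $Q$, the variable $|y|^2$ is chi-square with $\dim F$ degrees of freedom. Thus
$$\Pr\big(|\Pi_{TQC}\gamma|^2>t\big)=\sum_F\omega(F)\Pr(\chi^2_{\dim F}>t).$$
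The right side does not depend on $T$. Taking $T=I$ proves (2).

Now put $T_\varepsilon=P_L+\varepsilon P_{L^\perp}$. If $P_LQC=L$, choose $z\in QC$ with $P_Lz=P_L\gamma$. Then $T_\varepsilon z\to P_L\gamma$ as $\varepsilon\to0$, so
$$\liminf_{\varepsilon\to0}|\Pi_{T_\varepsilon QC}\gamma|\ge|P_L\gamma|.$$
Fatou's lemma, (2) and Gaussian concentration give
$$\Pr(P_LQC=L)\,\Pr(\chi_\ell^2>\ell/2)\le\Pr\big(|\Pi_C\gamma|>\sqrt{\ell/2}\big)\le e^{-\ell/16}.$$
By Chebyshev's inequality, $\Pr(\chi^2_\ell>\ell/2)\ge1/2$. ■

**Lemma A.5** *If $\ell\ge900p$, then with probability at least $1-e^{-\ell/17}$,*
$$|P_{\lambda L}u|>\sqrt\ell/30\quad\text{for every }\lambda.$$

**Proof:** Let $\kappa=(\kappa_1,\dots,\kappa_p)$ be a vector of positive integers with sum at most $\ell/450$. There are at most $2^{\ell/450}$ such vectors. For each, choose polytopes $Z_j\subset\mathbb R^{q_j}$ lying between the centered balls of radii $\sqrt{\kappa_j}$ and $2\sqrt{\kappa_j}$. Put
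$$C_j=\operatorname{cone}(\sqrt{q_j}\,e_1+Z_j),\qquad C^\kappa=\prod_jC_j.$$

If $q_j\le16\kappa_j$, then $\delta(C_j)\le16\kappa_j$. Otherwise every point of $\sqrt{q_j}e_1+Z_j$ has norm at least $\sqrt{q_j}/2$, so
$$|\Pi_{C_j}\gamma_j|\le2|\langle\gamma_j,e_1\rangle|+4\sqrt{\kappa_j/q_j}\,|\gamma_j|,$$
and $\delta(C_j)\le(2+4\sqrt{\kappa_j})^2$. In both cases $\delta(C_j)\le36\kappa_j$. Hence $\delta(C^\kappa)\le\ell/8$.

Represent $u_j$ as $\sqrt{q_j}\,Q_je_1$, with $Q$ as in Lemma A.4. Suppose that $|P_{\lambda L}u|\le\sqrt\ell/30$ for some $\lambda$. Put
$$z=u-P_{\lambda L}u,\qquad \kappa_j=\lfloor|z_j-u_j|^2\rfloor+1.$$
Then $\sum_j\kappa_j\le\ell/900+p\le\ell/450$, and $z$ is interior to $QC^\kappa$. The vector $(\lambda_jz_j)_j$ is also interior to $QC^\kappa$, and it is orthogonal to $L$. So $P_LQC^\kappa=L$.

By Lemma A.4 and a union bound over $\kappa$, this has probability at most $2^{1+\ell/450}e^{-\ell/16}$. This is at most $e^{-\ell/17}$ for $\ell\ge900$. ■

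**Lemma A.6** *Let the ordering which defines $R(u_j)$ depend only on the absolute values of the coordinates of $u_j$. With probability at least $1-e^{-\ell}$,*
$$|P_{\lambda L}r|\le60\sqrt{\ell+p}\quad\text{for every }\lambda\text{ and every }r\in\textstyle\prod_jR(u_j).$$

**Proof:** Put $\nu=\ell+p$, and let $H$ be the set of vectors of norm at most 1 in $\bigcup_\lambda\lambda L$. Define the random seminorm
$$X(h)=\sum_jX_j(h),\qquad X_j(h)=\max_{r_j\in R(u_j)}\langle h_j,r_j\rangle.$$
It suffices to bound $X$ on $H$ by $60\sqrt\nu$.

*Step 1: one vector.* Condition on the absolute values of all coordinates of $u$. The signs remain independent and uniform, and $X_j(h)$ is the largest absolute partial sum of a randomly signed sequence of norm $|h_j|$. The maximal form of Hoeffding's inequality gives $\Pr(X_j(h)>t|h_j|)\le2e^{-t^2/2}$. Integrating,
$$\mathbb E\exp\big(X_j(h)^2/(4|h_j|^2)\big)\le3\qquad(h_j\ne0).$$
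By Cauchy–Schwarz, $X(h)^2\le|h|^2\sum_{h_j\ne0}X_j(h)^2/|h_j|^2$. Independence of the blocks now yields
$$\Pr\big(X(h)>t|h|\big)\le3^pe^{-t^2/4}\qquad\text{for each }h\in\mathbb R^d.\tag{4}$$

*Step 2: covering $H$.* We show that, for $0<\varepsilon\le1$, the set $H$ is covered by at most $(30/\varepsilon)^{2\nu}$ closed balls of radius $\varepsilon$.

Discard the blocks on which $L$ vanishes identically. A dense subset of $H$ then consists of vectors $(\mu_j\theta_j(h))_j$, where $|\mu|\le1$, the vector $h\in L$ has no zero block, and $\theta_j(h)=h_j/|h_j|$. At the cost of an error $\varepsilon/2$, restrict $\mu$ to a net of at most $(5/\varepsilon)^p$ points in the unit ball.

Fix a nonzero $\mu$ in this net. Draw $j$ with probability $\mu_j^2/|\mu|^2$, and then draw a standard Gaussian $\xi\in\mathbb R^{q_j}$. The events
$$B_h=\{(j,\xi):\langle\xi,h_j\rangle>0\},\qquad h\in L,$$
are the positivity sets of an $\ell$-dimensional space of functions. Their Vapnik–Chervonenkis dimension is therefore at most $\ell$. Furthermore,
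$$\Pr(B_h\triangle B_{h'})=\sum_j\frac{\mu_j^2}{|\mu|^2}\,\frac{\angle(h_j,h'_j)}{\pi}\ge\frac1{2\pi}\sum_j\mu_j^2\,|\theta_j(h)-\theta_j(h')|^2.$$

Haussler's theorem [13] states that a family of events of dimension at most $\ell$, whose pairwise symmetric differences have probability at least $\rho$, has at most $e(\ell+1)(2e/\rho)^\ell$ members. Take $\rho=\varepsilon^2/(8\pi)$. An $\varepsilon/2$-separated set of vectors $(\mu_j\theta_j(h))_j$ then has at most $(30/\varepsilon)^{2\ell}$ members. Taking a maximal such set for each $\mu$ gives the required cover.

*Step 3: chaining.* Let $H_0=\{0\}$. For $s\ge1$, let $H_s$ be the set of centers from Step 2 with $\varepsilon=2^{-s}$. There are at most $e^{17\nu s}$ pairs in $H_s\times H_{s-1}$. Apply (4) to their differences with $t=10\sqrt{\nu s}$. The total probability of failure is at most
$$\sum_{s\ge1}3^pe^{-8\nu s}\le e^{-\ell}.$$
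Every $h\in H$ is the sum of a series of such differences, the $s$-th having norm at most $3\cdot2^{-s}$. If no failure occurs, then
$$X(h)\le30\sqrt\nu\sum_{s\ge1}2^{-s}\sqrt s\le60\sqrt\nu.\qquad■$$

### A.4 Validation of the example

**Proof of Theorem 5.2:** Take $\beta=30000$ and $q=\lfloor\ln(n/d)/14\rfloor$. If $q=0$, then $d<15D$ and no subspace has the stated dimension. A simplex, with extra variables fixed at 1, will serve.

Suppose $q\ge1$. Divide the $d$ coordinates into $p=\lceil d/q\rceil$ blocks of sizes $q_j\le q$. Since $\ln(en/d)\le29q$, we have $p\le29D+1$. Thus $\ell\ge\beta(D+1)$ implies $\ell\ge900p$.

*The system.* Let $K_j$ be the polytope of Lemma A.3 in block $j$. Impose on $z\in\mathbb R^d$ the inequalities
$$\langle a,z_j\rangle\le1\qquad(a\text{ a vertex of }K_j,\quad j=1,\dots,p).$$
There are at most $de^{14q}\le n$ of them. They define the product of the polars of the $K_j$. Its normal cones at vertices are the products of cones over facets of the $K_j$.

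Perturb the right-hand sides slightly and generically. Every vertex then has exactly $d$ tight constraints. Infeasible bases remain infeasible, so each new normal cone is contained in an old one.

By invariance under signed permutations, the sum of $aa^{\mathsf T}$ over the vertices of $K_j$ is a multiple of the identity. Scale the inequalities of each block to make this multiple 1. The map from $z$ to its vector of slacks is then an isometry. Use the slacks as the variables $x$, and add variables fixed at 1 until there are $n$. This gives a bounded nondegenerate system $S$. Under the isometry, $E$ becomes $\mathbb R^d$ and $g$ remains standard Gaussian.

*The bound.* Put $u_j=\sqrt{q_j}\,g_j/|g_j|$. Almost surely $g$ lies in just one of the old normal cones, say $\prod N_j$. Then
$$N(\hat x)\subseteq\prod_jN_j,\qquad N_j\subseteq\operatorname{cone}\big(u_j+\eta R(u_j)\big).$$

Suppose that $L$ secures $\hat x$. By Lemma 3.1, some $w\perp L$ is interior to $\prod N_j$. Each $N_j$ is pointed, so no block of $w$ is zero. Hence
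$$w_j=\lambda_j(u_j+\eta r_j)\quad\text{with }\lambda_j>0\text{ and }r_j\in R(u_j).$$
Therefore $u+\eta r$ is orthogonal to $\lambda L$, and
$$|P_{\lambda L}u|=\eta\,|P_{\lambda L}r|.$$
If the conclusions of Lemmas A.5 and A.6 both hold, the left side exceeds $\sqrt\ell/30$, while the right side is at most $0.03\sqrt{\ell+p}<\sqrt\ell/30$. So one of them fails. This has probability at most $e^{-\ell/17}+e^{-\ell}\le e^{-\ell/20}$, since $\ell\ge900$. ■

### A.5 Arbitrary objectives

**Proof of Theorem 5.3:** (i) Assume $\ell\ge1$, and identify $E$ with $\mathbb R^d$. Let $\mathcal B$ be the convex hull of the indicator vectors $\mathbf 1_J$ of those sets $J$ for which $(a_i)_{i\in J}$ is a basis of $E$. Its points have coordinate sum $d$. Its point $\tau^*$ of least norm therefore satisfies
$$\langle\tau^*,\mathbf 1_J\rangle\ge|\tau^*|^2\ge d^2/n\quad\text{for every such }J.$$

For $t\in\mathbb R^n$, put $W=\sum_ie^{t_i}a_ia_i^{\mathsf T}$ and $\tilde a_i=e^{t_i/2}W^{-1/2}a_i$. Then $\sum_i\tilde a_i\tilde a_i^{\mathsf T}=I$. By the Cauchy–Binet formula,
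$$\ln\det W=\ln\sum_Je^{\langle t,\mathbf 1_J\rangle}\det(a_i:i\in J)^2.$$
The gradient of this function is $(|\tilde a_i|^2)_i$. As for any finite exponential family, the gradient ranges over the relative interior of $\mathcal B$ (compare [3]). Choose $t$ so that $\sum_{i\in J}|\tilde a_i|^2\ge d^2/(2n)$ for every $J$.

For a vertex $v$, put $C=W^{-1/2}N(v)$. The zero coordinates of $v$ include some $J$. For $i\in J$ we have $\tilde a_i\in C$, and so $\langle\tilde a_i,\Pi_C\gamma\rangle\ge\langle\tilde a_i,\gamma\rangle$. Thus
$$\delta(C)=\mathbb E\sum_i\langle\tilde a_i,\Pi_C\gamma\rangle^2\ge\sum_{i\in J}\mathbb E\max\{\langle\tilde a_i,\gamma\rangle,0\}^2\ge\frac{d^2}{4n}.$$
Let $\tilde L$ be uniformly random of dimension $\ell$, and put $L=W^{-1/2}\tilde L$. Then $L$ secures $v$ exactly when $\tilde L\cap C^\circ=\{0\}$. Lemma A.1 gives the stated probability.

(ii) Choose unit vectors $v_1,\dots,v_{2d}\in\mathbb R^d$, any $d$ of which are independent. By compactness, there is an $\varepsilon>0$ such that each unit vector $h$ satisfies $|\langle v_s,h\rangle|\ge\varepsilon$ for all but at most $d-1$ indices $s$.

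For each $s$, choose $d$ independent vectors $a$ within $\varepsilon/2$ of $v_s$, and impose $\langle a,z-v_s\rangle\le0$. If these vectors are close enough to $v_s$, every other $v_{s'}$ satisfies the inequalities strictly. Add the $d+1$ inequalities of a simplex containing all the $v_s$ in its interior. Pass to slacks, and add fixed variables until there are $n$.

Each $v_s$ is a vertex. If $|\langle v_s,h\rangle|\ge\varepsilon$, one of $\pm h$ is a feasible direction at $v_s$. A subspace containing the unit vector $h$ therefore secures at most $d-1$ of these vertices. ■
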